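# A Short Proof that Zero-sum Games of Commuting Impulse Controls Have a Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Perninge's theorem on finite-horizon zero-sum games in which two players act on a diffusion by impulses. The impulses are assumed to commute, to preserve large balls, and to have state-dependent costs that are bounded away from zero and admit no free loop. We show that the game has a continuous value. When the drift and volatility are also continuous in time, this value is the unique viscosity solution of polynomial growth to a double obstacle quasi-variational inequality.

The proof is a Perron construction. It uses no backward SDEs, control randomization or approximation of controls. Our no-free-loop condition is implied by the original one, which, as we also show, cannot be satisfied as printed.

## 1 Introduction

Let $(t,x)\in D:=[0,T]\times\mathbb R^d$. Player 1 chooses an impulse control $u=(\tau_j,\beta_j)_{j=1}^N$, Player 2 chooses an impulse control $\alpha=(\eta_j,\theta_j)_{j=1}^M$, and the state evolves according to

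$$
X_s=x+\int_t^s a(r,X_r)\,dr+\int_t^s\sigma(r,X_r)\,dW_r+\sum_{j=1}^N\mathbf 1_{[\tau_j\le s]}\xi(\tau_j,\hat X_j,\beta_j)+\sum_{j=1}^M\mathbf 1_{[\eta_j\le s]}\gamma(\eta_j,\check X_j,\theta_j).\tag{1.1}
$$

As in [14, Appendix A], impulses are executed one at a time in chronological order, with Player 1 first in ties. Here $\hat X_j$ and $\check X_j$ are the states to which the two players' $j$-th impulses are applied. Player 1 maximizes, and Player 2 minimizes,

$$
J(t,x;u,\alpha):=\mathbb E\Big[\psi(X_T)+\int_t^Tf(r,X_r)\,dr-\sum_{j=1}^N\ell(\tau_j,\hat X_j,\beta_j)+\sum_{j=1}^M\chi(\eta_j,\check X_j,\theta_j)\,\Big|\,\mathcal F_t\Big].\tag{1.2}
$$

With $u^S$ and $\alpha^S$ ranging over non-anticipative strategies, the upper and lower values are

$$
\bar v(t,x):=\operatorname*{ess\,sup}_{u^S}\operatorname*{ess\,inf}_{\alpha}J(t,x;u^S(\alpha),\alpha),\qquad \underline v(t,x):=\operatorname*{ess\,inf}_{\alpha^S}\operatorname*{ess\,sup}_{u}J(t,x;u,\alpha^S(u)).
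$$

For $p=(t,x)$ and impulses $b\in U$, $e\in A$, write $F_bp:=(t,x+\xi(p,b))$ and $G_ep:=(t,x+\gamma(p,e))$. We require that the order of play does not matter:

$$
F_bG_e=G_eF_b,\qquad \ell(G_ep,b)=\ell(p,b),\qquad \chi(F_bp,e)=\chi(p,e).\tag{1.3}
$$

The associated quasi-variational inequality (QVI) is

$$
\begin{cases}\min\big\{v-\mathcal Wv,\ \max\{v-\mathcal Mv,\ -\partial_tv-\mathcal Lv-f\}\big\}=0&\text{on }[0,T)\times\mathbb R^d,\\ v(T,\cdot)=\psi,\end{cases}\tag{1.4}
$$

where $\mathcal L:=a\cdot\nabla_x+\frac12\operatorname{Tr}(\sigma\sigma^\top\nabla_x^2)$ and

$$
\mathcal Wv(p):=\sup_{b\in U}\{v(F_bp)-\ell(p,b)\},\qquad \mathcal Mv(p):=\inf_{e\in A}\{v(G_ep)+\chi(p,e)\}.
$$

Perninge's theorem [14, Theorem 2.8] states that $\underline v=\bar v$, that this function is continuous, and that it is the unique viscosity solution of (1.4) of polynomial growth. His proof truncates and discretizes both control sets and passes to a randomized dual game. The solution of (1.4), its uniqueness and its approximation by reflected backward SDEs come from the companion paper [13].

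Our proof rests on one observation. Suppose that, measured by a continuous function $w$, Player 1 gains a fixed amount whenever Player 2 intervenes. Suppose also that at every point she can either gain that amount by intervening herself or wait a short time without loss. Then she can secure $w$ while acting only on a fine deterministic grid, because each gain pays for the wait until the next grid time. The number of impulses never has to be estimated.

The supremum of such functions and its counterpart for Player 2 enclose both values, and a maximum principle shows that they coincide. The outside inputs are textbook facts about Lipschitz SDEs and, for uniqueness only, the Crandall–Ishii lemma.

We do not need the Lipschitz condition on $\gamma$ imposed in [14]. Three further points about the hypotheses require care.

1. **Free loops.** Assumption 2.3 of [14] cannot be satisfied as printed (Proposition A.1). Read literally, the theorem in [14] is therefore true but empty. Our proof makes no use of this. We work under a condition that follows directly from the printed one and that holds in natural examples.
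2. **Commutation.** Formula (1.3) of [14] is printed as $\xi(G_ep,b)=\gamma(F_bp,e)$. We read it as $F_bG_e=G_eF_b$. This is its stated purpose, it is what the motivating example there satisfies, and it is how the formula is used in the proof of [14, Lemma A.2].
3. **Time regularity.** As in [14], $a$ and $\sigma$ need only be measurable in time for the game to have a continuous value. For the statement about (1.4) we take them to be continuous. With merely measurable coefficients that statement can fail (Example A.3).

**Related literature** Cosso [6] solved two-player impulse games with costs that are independent of the state and monotone in time. The QVIs of switching games are studied in [8, 9, 11]. Perron's method for viscosity solutions is due to Ishii [10], and its probabilistic form to Bayraktar and Sîrbu [2, 3]. It was applied to robust switching in [1] and to one-player impulse control in [4]. The closest method to ours is Sîrbu's asymptotic Perron method [15], which also produces strategies on deterministic grids, for games with continuous controls.

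Several other devices are borrowed. Following a chain of interventions through the maximum set is the classical comparison argument for switching games [8, 11], and the weight $\Phi_q$ below is taken from [13]. The fixed point argument for delayed strategies is standard; see [5]. Our contribution is the class of strict subsolutions in Section 3 and the way it is combined with (1.3) in Section 4.

**Outline** Section 2 contains the assumptions and the main result. Section 3 shows that strict subsolutions lie below both values. Section 4 studies their supremum and reduces the main result to Proposition 4.3, which is proved in Section 5. Appendix A compares our hypotheses with those of [14] and is not used in the proof.

## 2 Problem formulation and main result

### 2.1 Assumptions

The impulse sets $U$ and $A$ are non-empty compact subsets of a Euclidean space.

**Assumption 2.1.**

i) The maps $\xi:D\times U\to\mathbb R^d$ and $\gamma:D\times A\to\mathbb R^d$ are continuous, and for some $K>0$,
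$$|x+\xi(t,x,b)|\vee|x+\gamma(t,x,e)|\le K\vee|x|.\tag{2.1}$$

ii) The maps $a:D\to\mathbb R^d$ and $\sigma:D\to\mathbb R^{d\times d}$ are measurable. They are Lipschitz and of linear growth in $x$, uniformly in $t$.

**Assumption 2.2.**

i) The functions $f,\psi,\ell,\chi$ are continuous and bounded in absolute value by $C(1+|x|^\rho)$.

ii) We have $\ell,\chi\ge\delta$ for some $\delta>0$, and (1.3) holds.

iii) At time $T$ we have $\mathcal W\psi\le\psi\le\mathcal M\psi$.

A *move* takes $p$ either to $F_bp$, at signed cost $\ell(p,b)$, or to $G_ep$, at signed cost $-\chi(p,e)$. A non-empty compact set $\Sigma\subset\{t\}\times\mathbb R^d$ is *free* if there is a continuous $\phi:\Sigma\to\mathbb R$ such that every $p\in\Sigma$ has a move to some $p'\in\Sigma$ with signed cost $\phi(p')-\phi(p)$.

**Assumption 2.3.** There is no free set at any time $t<T$.

A finite free set exists exactly when some simple loop of moves has total signed cost zero. Thus Assumption 2.3 extends the usual no-free-loop condition of switching games to a continuum of states.

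### 2.2 Notations

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\mathcal F_t)$. Relations between random variables hold almost surely.

- $\Pi^g$ is the set of functions on $D$ of polynomial growth in $x$, and $\Pi^g_c$ is its subset of continuous functions.
- A control $u$ consists of stopping times $t\le\tau_1\le\tau_2\le\dots\le T$ and $\mathcal F_{\tau_j}$-measurable $\beta_j\in U$, where the number $N$ of indices with $\tau_j<T$ is finite. Controls $\alpha$ are defined in the same way, with values in $A$.
- $\mathcal U_t$ and $\mathcal A_t$ are the sets of controls whose total intervention cost is square integrable, for every initial state and every control of the opponent. These are the controls used in the definition of the values.
- A strategy $u^S:\mathcal A_t\to\mathcal U_t$ or $\alpha^S:\mathcal U_t\to\mathcal A_t$ is non-anticipative if, for every deterministic $r$, controls that agree a.s. on $[t,r]$ have images that agree a.s. on $[t,r]$.

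The operators $\mathcal W$ and $\mathcal M$ are given by the formulas in Section 1 on all of $D$. They are monotone and preserve polynomial growth. Since $U$ and $A$ are compact, they also preserve upper semicontinuity (u.s.c.) and lower semicontinuity (l.s.c.).

By (1.3), exchanging two consecutive simultaneous impulses of different players changes neither the resulting state nor the costs. The tie-breaking rule is therefore immaterial. The *mirror game* is obtained by exchanging $(\xi,\ell,U)$ with $(\gamma,\chi,A)$ and replacing $(f,\psi)$ by $(-f,-\psi)$. It satisfies the same assumptions and has payoff $-J$. Arguments "by symmetry" refer to this game.

### 2.3 Viscosity solutions

We use the definition of [14]. Let $J^\pm$ be the parabolic super- and subjets relative to $D$, and let $\bar J^\pm$ be their closures [7, Section 8]. For a jet $j=(\pi,\zeta,Q)$ put

$$H(p,j):=-\pi-\zeta\cdot a(p)-\tfrac12\operatorname{Tr}(\sigma\sigma^\top(p)Q)-f(p).$$

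**Definition 2.4.** A locally bounded l.s.c. function $w$ is a *viscosity supersolution* of (1.4) if $w(T,\cdot)\ge\psi$ and

$$\min\big\{(w-\mathcal Ww)(p),\ \max\{(w-\mathcal Mw)(p),\ H(p,j)\}\big\}\ge0$$

for all $p\in[0,T)\times\mathbb R^d$ and $j\in\bar J^-w(p)$. *Subsolutions* are u.s.c. and satisfy the reverse inequalities, with $\bar J^+$. A locally bounded function with terminal value $\psi$ is a *viscosity solution* if its lower and upper semicontinuous envelopes, taken along times $t<T$, are a supersolution and a subsolution, respectively.

### 2.4 Main result

**Theorem 2.5.** *Let Assumptions 2.1–2.3 hold.*

*(a) The game has a value: there is $v\in\Pi^g_c$ such that $v=\underline v=\bar v$.*

*(b) If $a$ and $\sigma$ are jointly continuous, then $v$ is the unique viscosity solution of (1.4) in $\Pi^g$.*

Applying the theorem to the mirror game gives the following.

**Corollary 2.6.** *Under the hypotheses of Theorem 2.5(b), $v$ is also the unique viscosity solution in $\Pi^g$ of*

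$$\max\big\{v-\mathcal Mv,\ \min\{v-\mathcal Wv,\ -\partial_tv-\mathcal Lv-f\}\big\}=0,\qquad v(T,\cdot)=\psi.$$

## 3 Strict subsolutions of the game

### 3.1 Some preliminary estimates

A *leg* consists of stopping times $\tau\le\tau'\le T$ and a solution $Y$ of the SDE without impulses, started at time $\tau$ from an $\mathcal F_\tau$-measurable state with moments of all orders. It *starts* at $(\tau,Y_\tau)$, and it has *length at most $h$* if $\tau'\le\tau+h$. The *gain* of a function $w$ along the leg is

$$\Gamma w:=\mathbb E\Big[w(\tau',Y_{\tau'})+\int_\tau^{\tau'}f(r,Y_r)\,dr\,\Big|\,\mathcal F_\tau\Big]-w(\tau,Y_\tau).$$

For the solution $Y^p$ started at a deterministic point $p=(t,x)$, write

$$p_h:=(t+h,Y^p_{t+h}),\qquad I_h:=\int_t^{t+h}f(r,Y^p_r)\,dr.$$

We use two standard facts, which hold under Assumption 2.1(ii); see [12, Chapter 2].

**(S1)** For $q\ge1$ and legs of length at most $h$,
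$$\mathbb E\Big[\sup_{\tau\le r\le\tau'}|Y_r-Y_\tau|^q\,\Big|\,\mathcal F_\tau\Big]\le C_qh^{q/2}(1+|Y_\tau|^q).$$

**(S2)** If $g$ is continuous and of polynomial growth, then so is
$$P_sg(p):=\mathbb E\Big[g(Y^p_s)+\int_t^sf(r,Y^p_r)\,dr\Big],\qquad p=(t,x)\in[0,s]\times\mathbb R^d.$$
By the strong Markov property, $P_sg(r,Y_r)+\int_\tau^rf(r',Y_{r'})\,dr'$ is a martingale for $r\in[\tau,s]$ along any leg, on the event $\{\tau\le s\}$.

The first fact has a consequence that lets us localize.

**(S3)** Let $p=(t,x)$ with $t<T$. If $\phi\in\Pi^g$ is Borel and $\phi(t',x')\le0$ for all $(t',x')$ near $p$ with $t'\ge t$, then $\mathbb E[\phi(p_h)]\le O(h^2)$ as $h\downarrow0$.

Indeed, $\phi(t+h,x')\le C|x'-x|^q$ for some $q\ge4$, all $x'$ and all small $h$.

**Lemma 3.1.** *For each $q\ge4$ there is $\lambda>0$ such that the $C^2$ function $\Phi_q(t,x):=e^{\lambda(T-t)}\big(1+((|x|-K)^+)^q\big)$ satisfies*

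$$\Phi_q\circ F_b\le\Phi_q,\qquad\Phi_q\circ G_e\le\Phi_q,\qquad(\partial_t+\mathcal L)\Phi_q\le-\Phi_q\le-1.\tag{3.1}$$

*For every pair of controls, $\sup_s|X_s|$ has moments of all orders.*

*Proof.* The first two inequalities follow from (2.1). Linear growth gives $|\mathcal L\Phi_q|\le C\Phi_q$ with $C$ independent of $\lambda$, so we take $\lambda=C+1$.

By Itô's formula and (3.1), $\Phi_q(s,X_s)$ is dominated by a non-negative local martingale started at $\Phi_q(t,x)$. Hence $\mathbb P[\sup_s\Phi_q(s,X_s)>R]\le\Phi_q(t,x)/R$. Since $q$ is arbitrary, all moments are finite. ∎

By (2.1), the intermediate states between simultaneous impulses are bounded by $K\vee|x|\vee\sup_s|X_s|$. In particular, a control with a bounded number of impulses has square integrable cost.

### 3.2 Strategies on a grid

**Definition 3.2.** A function $w\in\Pi^g_c$ is a *strict subsolution* if $w(T,\cdot)\le\psi$ and there are $\varrho>0$ and a compact, possibly empty, set $E\subset D$ such that:

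i) $w\le\mathcal Mw-\varrho$ on $D$;

ii) $w\le\mathcal Ww-\varrho$ on $E$;

iii) for every leg of length at most $\varrho$, we have $\Gamma w\ge0$ on the event that the leg starts outside $E$.

We denote the set of strict subsolutions by $\mathcal S$.

The conditions persist when $\varrho$ is decreased. Take $q=\rho\vee4$ and $\kappa$ so large that $|f|\le\kappa\Phi_q$ and $|\psi|\le\kappa\Phi_q(T,\cdot)$. By (3.1) and Itô's formula, $w_0:=-\kappa\Phi_q$ belongs to $\mathcal S$, with $\varrho=\delta$ and $E=\emptyset$.

**Proposition 3.3.** *Every $w\in\mathcal S$ satisfies $w\le\bar v$ and $w\le\underline v$.*

*Proof.* The claim is clear at time $T$, so fix $(t,x)$ with $t<T$.

**Step 1: the strategy.** Continuity and polynomial growth give constants $C,q$ such that

$$|w(s',y')-w(s,y)|\le\varrho/2+C(|s'-s|+|y'-y|^q),\qquad(s,y)\in E,\ (s',y')\in D.$$

Together with (S1) and (iii), this yields $h\in(0,\varrho]$ such that every leg of length at most $h$ satisfies

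$$\Gamma w\ge-\varrho\,\mathbf 1_E(\tau,Y_\tau).\tag{3.2}$$

Choose a grid $t=t_0<\dots<t_n=T$ of mesh at most $h$, and a Borel map $b^*:D\to U$ attaining the supremum in $\mathcal Ww$. At each $t_i<T$, Player 1 applies the single impulse $b^*(t_i,X_{t_i-})$ if $(t_i,X_{t_i-})\in E$, where $X_{t-}:=x$. She does nothing otherwise.

This defines a map $u^S:\mathcal A_t\to\mathcal U_t$ such that

$$u^S(\alpha)\text{ on }[t,t_{i+1})\text{ is determined by }\alpha\text{ on }[t,t_i).\tag{3.3}$$

In particular, $u^S$ is non-anticipative.

**Step 2: the payoff.** Fix $\alpha\in\mathcal A_t$. List $t_0,\dots,t_{n-1},\eta_1,\dots,\eta_M$ in chronological order, with grid times first in ties, and continue the list by $T$. We obtain stopping times $t=s_0\le s_1\le\cdots$ with $s_{j+1}\le s_j+h$.

Let $Z_j$ and $Z_j'$ be the states just before and just after the $j$-th event. Let $c_j$ be what Player 1 receives at that event, namely $-\ell$, $\chi$ or $0$. On $\{s_j<T\}$,

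$$w(s_j,Z_j')+c_j\ge w(s_j,Z_j)+\varrho\,\mathbf 1_E(s_j,Z_j').\tag{3.4}$$

Indeed, if either player intervenes, (i) or (ii) gives a surplus of at least $\varrho$. If neither does, then $Z_j'=Z_j$ and $(s_j,Z_j)\notin E$.

Add (3.4) to (3.2) for the leg from $(s_j,Z'_j)$ to $(s_{j+1},Z_{j+1})$. This gives

$$w(s_j,Z_j)\le\mathbb E\Big[w(s_{j+1},Z_{j+1})+\int_{s_j}^{s_{j+1}}f(r,X_r)\,dr+c_j\,\Big|\,\mathcal F_{s_j}\Big],$$

which also holds trivially on $\{s_j=T\}$. Condition on $\mathcal F_t$, sum over $j<k$, and let $k\to\infty$. Almost surely $(s_k,Z_k)=(T,X_T)$ for large $k$. Dominated convergence applies by Lemma 3.1 and the integrability of the costs. Since $w(T,\cdot)\le\psi$,

$$w(t,x)\le J(t,x;u^S(\alpha),\alpha)\qquad\text{for all }\alpha\in\mathcal A_t.\tag{3.5}$$

Hence $w\le\bar v$.

**Step 3: playing against a strategy.** Given a non-anticipative $\alpha^S$, let $u^0$ be the empty control and put $u^{i+1}:=u^S(\alpha^S(u^i))$. Suppose that $u^i$ and $u^{i+1}$ agree on $[t,t_i)$, which is trivial for $i=0$. Then so do their images under $\alpha^S$, by non-anticipativity along a sequence $r\uparrow t_i$. By (3.3), $u^{i+1}$ and $u^{i+2}$ agree on $[t,t_{i+1})$.

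Thus $u:=u^n$ satisfies $u=u^S(\alpha^S(u))$. Now (3.5) with $\alpha=\alpha^S(u)$ gives $w(t,x)\le J(t,x;u,\alpha^S(u))$. Hence $w\le\underline v$. ∎

**Lemma 3.4.** *(a) The maximum of two strict subsolutions is a strict subsolution.*

*(b) Let $w\in\mathcal S$. Let $\varphi$ be continuous and of polynomial growth on a relatively open set $O\subset D$, with $\varphi\le\psi$ at the points of $O$ with $t=T$. Suppose that $\Sigma:=\{p\in O:\varphi(p)\ge w(p)\}$ is compact, that $\varphi<\mathcal Mw$ on $\Sigma$, and that one of the following holds:*

- *(b1) $\varphi<\mathcal Ww$ on $\Sigma$;*
- *(b2) for some $h>0$, every leg of length at most $h$ ends in $O$ and has $\Gamma\varphi\ge0$, on the event that it starts in $\Sigma$.*

*Then the function $w'$ equal to $w\vee\varphi$ on $O$ and to $w$ elsewhere belongs to $\mathcal S$.*

*Proof.* If $w'\ge w$ everywhere and $w'(p)=w(p)$, then each inequality in (i)–(iii) at the point $p$ passes from $w$ to $w'$. This proves (a) for $w_1\vee w_2$, with the smaller of the two margins and the set $(E_1\cap\{w_1\ge w_2\})\cup(E_2\cap\{w_2\ge w_1\})$.

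In (b), $w'$ is continuous on $O$ and equals $w$ off the compact set $\Sigma\subset O$, so $w'\in\Pi^g_c$. The same remark handles the points where $w'=w$, with the set $E\cap\{w'=w\}$. All other points lie in $\Sigma$, where $w'=\varphi$. There (i) holds with a uniform margin by compactness. In case (b1), so does (ii), and we add $\Sigma$ to the set. In case (b2), (iii) holds because $\Gamma w'\ge\Gamma\varphi\ge0$ for short legs starting in $\Sigma$. ∎

## 4 The Perron envelopes

Define $w^-:=\sup_{w\in\mathcal S}w$, and let $-w^+$ be the corresponding supremum for the mirror game. Proposition 3.3 and symmetry give

$$w_0\le w^-\le\underline v\wedge\bar v\le\underline v\vee\bar v\le w^+\le-w_0.\tag{4.1}$$

Thus $w^\pm\in\Pi^g$, with $w^-$ l.s.c. and $w^+$ u.s.c.

By the Lindelöf property and Lemma 3.4(a), there are $w_n\in\mathcal S$ with $w_n\uparrow w^-$. Clearly $\mathcal Ww_n\uparrow\mathcal Ww^-$. We also have $\mathcal Mw_n\uparrow\mathcal Mw^-$. Indeed, if $c<\mathcal Mw^-(p)$, the open sets $\{e:w_n(G_ep)+\chi(p,e)>c\}$ increase to the compact set $A$, so one of them equals $A$.

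**Lemma 4.1.** *Let $p=(t_0,x_0)\in D$ and $c<\mathcal Mw^-(p)$.*

*(a) If $t_0<T$, then $w^-(p)\ge c\wedge\mathcal Ww^-(p)$.*

*(b) If $t_0=T$, then $w^-(p)\ge c\wedge\psi(x_0)$.*

*(c) If $t_0<T$, then $w^-(p)\ge\mathbb E[(c\wedge w^-)(p_h)+I_h]-O(h^2)$ as $h\downarrow0$.*

*Proof.* (a) Let $c'<c\wedge\mathcal Ww^-(p)$. For some $n$, we have $c'<\mathcal Mw_n\wedge\mathcal Ww_n$ on a small relatively open ball $O\subset\{t<T\}$ about $p$. Put $\varphi(p'):=c'-L|p'-p|$, with $L$ so large that $\varphi<w_n$ on the relative boundary of $O$. Lemma 3.4(b1) gives $w^-(p)\ge c'$.

For (b) and (c) we first construct a cap. Choose $\hat w=w_{n_0}$ with $c<\mathcal M\hat w(p)$. Let $q\ge4$ exceed $\rho$ and the growth exponents of $\hat w$ and $\mathcal M\hat w$. Put $k(x):=N_0|x-x_0|^q$, with $N_0$ so large that $c-k<\mathcal M\hat w(t_0,\cdot)$ on $\mathbb R^d$. By the choice of $q$, the gap in this inequality is at least a positive multiple of $1+|x|^q$.

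As $t\le s$ both tend to $t_0$, we have, uniformly in $x$,

$$P_s(c-k)(t,x)=c-k(x)+o(1)(1+|x|^q),\qquad\mathcal M\hat w(t,x)=\mathcal M\hat w(t_0,x)+o(1)(1+|x|^q).$$

The first estimate follows from (S1), and the second from continuity and the choice of $q$. Hence there are $h_0,R>0$ such that, whenever $t\le s$ lie within $h_0$ of $t_0$,

$$P_s(c-k)(t,x)<\mathcal M\hat w(t,x)\ \text{ for all }x,\qquad P_s(c-k)(t,x)<\hat w(t,x)\ \text{ for }|x|\ge R.\tag{4.2}$$

(b) On $O:=\{t>T-h_0\}$ put

$$\varphi:=P_T\big((c\wedge\psi)-k\big)-L(T-t).$$

By (4.2), $\varphi<\mathcal M\hat w$, and $\varphi<\hat w$ for $|x|\ge R$. For large $L$ we also have $\varphi<\hat w$ on the face $t=T-h_0$, if this face lies in $D$. So $\{\varphi\ge\hat w\}$ is a compact subset of $O$. Condition (b2) follows from (S2), since $-L(T-t)$ is non-decreasing in $t$. Lemma 3.4 gives $w^-(p)\ge\varphi(p)=c\wedge\psi(x_0)$.

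(c) Let $0<h\le h_0\wedge(T-t_0)$, $s:=t_0+h$ and $n\ge n_0$. On $O:=\{|t-t_0|<h\}$ put

$$\varphi:=P_s\big((c\wedge w_n(s,\cdot))-k\big)-h^2-L(t_0-t)^+.$$

By (4.2), $\varphi<\mathcal Mw_n$, and $\varphi<w_n$ for $|x|\ge R$. Moreover, $\varphi<w_n$ on the face $t=s$. For large $L$ the same holds on the face $t=t_0-h$, if this face lies in $D$. So $\{\varphi\ge w_n\}$ is a compact subset of $O$. Short legs starting there end before time $s$, and (b2) again follows from (S2). Lemma 3.4 gives

$$w^-(p)\ge\varphi(p)=\mathbb E[(c\wedge w_n)(p_h)+I_h]-\mathbb E[k(Y^p_s)]-h^2.$$

By (S1), $\mathbb E[k(Y_s^p)]=O(h^2)$, and this term does not depend on $n$. Let $n\to\infty$ and use monotone convergence. ∎

The commutation property now supplies the obstacle inequality that is missing from Definition 3.2.

**Lemma 4.2.** *We have $w^\pm(T,\cdot)=\psi$, and $\mathcal Ww^\pm\le w^\pm\le\mathcal Mw^\pm$ for $t<T$.*

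*Proof.* By symmetry it suffices to treat $w:=w^-$. The inequalities $w\le\mathcal Mw$ and $w(T,\cdot)\le\psi$ are inherited from $\mathcal S$. Put $g:=\mathcal Ww$ for $t<T$ and $g:=\psi$ for $t=T$. It remains to show that $w\ge g$.

By (1.3), $\mathcal W\mathcal Mw(p)$ and $\mathcal M\mathcal Ww(p)$ are, respectively, the $\sup_b\inf_e$ and the $\inf_e\sup_b$ of the same expression,

$$w(F_bG_ep)-\ell(p,b)+\chi(p,e).$$

Hence $\mathcal Ww\le\mathcal W\mathcal Mw\le\mathcal M\mathcal Ww$. Together with Assumption 2.2(iii), this gives $g\le\mathcal Mg$ on $D$. Lemma 4.1(a,b) gives $w\ge g\wedge\mathcal Mw$.

Suppose that $w(p)<g(p)$. Then $w(p)\ge\mathcal Mw(p)$. Since $w$ is l.s.c., the infimum in $\mathcal Mw(p)$ is attained at some $e$, and

$$w(G_ep)\le w(p)-\chi(p,e)<g(p)-\chi(p,e)\le g(G_ep).$$

Thus $w<g$ also holds at $G_ep$, while $w$ has dropped by at least $\delta$. Iterating drives $w$ to $-\infty$ along a sequence that is bounded by (2.1). This contradicts $w\in\Pi^g$. ∎

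**Proposition 4.3.**

*(A) We have $w^+\le w^-$.*

*(B) Let $a$ and $\sigma$ be jointly continuous. If $z\in\Pi^g$ is a viscosity subsolution and $w\in\Pi^g$ is a viscosity supersolution of (1.4), then $z\le w$.*

We prove this in Section 5 and first deduce the main result.

*Proof of Theorem 2.5.* By (A) and (4.1), $v:=w^-=w^+$ equals both values. It is both l.s.c. and u.s.c., which proves (a).

For (b), let $p=(t,x)$ satisfy $t<T$ and $v(p)<\mathcal Mv(p)$, and let $j=(\pi,\zeta,Q)\in J^-v(p)$. Choose $c\in(v(p),\mathcal Mv(p))$ and $\varepsilon>0$. The polynomial

$$\varphi(t',x'):=v(p)+(\pi-\varepsilon)(t'-t)+\zeta\cdot(x'-x)+\tfrac12(x'-x)^\top(Q-\varepsilon I)(x'-x)$$

satisfies $\varphi\le c\wedge v$ near $p$ for $t'\ge t$. By Lemma 4.1(c) and (S3),

$$\varphi(p)\ge\mathbb E[\varphi(p_h)+I_h]-O(h^2).$$

Apply Itô's formula, divide by $h$, and let $h\downarrow0$ and then $\varepsilon\downarrow0$. Since $a,\sigma,f$ are continuous, we get $H(p,j)\ge0$. This extends to $j\in\bar J^-v(p)$, because $H$ is continuous and $\{v<\mathcal Mv\}$ is open.

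By symmetry, $H(p,j)\le0$ for $j\in\bar J^+v(p)$ whenever $v(p)>\mathcal Wv(p)$. In view of Lemma 4.2, $v$ is a viscosity solution of (1.4).

If $\tilde v\in\Pi^g$ is another solution, (B) gives $\tilde v^*\le v\le\tilde v_*$ for its upper and lower envelopes. Hence $\tilde v=v$. ∎

## 5 Proof of Proposition 4.3

Both parts start from the following lemma, which is the only place where Assumption 2.3 is used.

**Lemma 5.1.** *Let $z,w\in\Pi^g$ be u.s.c. and l.s.c., respectively, with $z(T,\cdot)\le w(T,\cdot)$ and*

$$w\ge\mathcal Ww,\qquad z\le\mathcal Wz\vee\mathcal Mz\qquad\text{for }t<T.\tag{5.1}$$

*Suppose that $z>w$ somewhere. Then there are $q\ge4$ and $\varepsilon>0$ such that $z-w-\varepsilon\Phi_q$ attains its maximum over $D$ at a point $p=(t_0,x_0)$ with*

$$t_0<T,\qquad z(p)>\mathcal Wz(p),\qquad w(p)<\mathcal Mw(p).\tag{5.2}$$

*Proof.* For large $q$ and small $\varepsilon$, the u.s.c. function $\Delta:=z-w-\varepsilon\Phi_q$ is positive somewhere and tends to $-\infty$ as $|x|\to\infty$. It therefore attains its maximum at some time $t_0<T$. Let $\Sigma$ be the compact set of maximum points at that time. On $\Sigma$, the l.s.c. function $w$ differs from the u.s.c. function $z-\varepsilon\Phi_q$ by a constant, so $w|_\Sigma$ is continuous.

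Suppose that $p\in\Sigma$ violates (5.2). We claim that there is a move from $p$ to a point $p'$ whose signed cost $c$ satisfies

$$z(p')-z(p)\ge c\ge w(p')-w(p).\tag{5.3}$$

If $z(p)\le\mathcal Wz(p)$, take $p'=F_bp$ with $b$ attaining $\mathcal Wz(p)$, and use $w\ge\mathcal Ww$. Otherwise we have $w(p)\ge\mathcal Mw(p)$, and $z(p)\le\mathcal Mz(p)$ by (5.1). In that case take $p'=G_ep$ with $e$ attaining $\mathcal Mw(p)$.

Since $\Phi_q(p')\le\Phi_q(p)$, (5.3) gives $\Delta(p')\ge\Delta(p)$. Thus $p'\in\Sigma$ and equality holds throughout (5.3). If every point of $\Sigma$ violated (5.2), then $\Sigma$ would be free, with $\phi=w|_\Sigma$. This is excluded by Assumption 2.3. ∎

### 5.1 Part A

Suppose that $w^+>w^-$ somewhere. By Lemma 4.2, we may apply Lemma 5.1 to $z=w^+$ and $w=w^-$. Let $p$ be the resulting point and $m$ the maximum. Choose constants with

$$\mathcal Wz(p)<c'<z(p),\qquad w(p)<c<\mathcal Mw(p).$$

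Subtracting Lemma 4.1(c) from its mirror image gives

$$m+\varepsilon\Phi_q(p)=z(p)-w(p)\le\mathbb E\big[(c'\vee z)(p_h)-(c\wedge w)(p_h)\big]+O(h^2).$$

Now

$$(c'\vee z)-(c\wedge w)=\max\{z-w,\ z-c,\ c'-w,\ c'-c\}.$$

The first entry is at most $m+\varepsilon\Phi_q$ everywhere. The other three are u.s.c. and strictly less than $m+\varepsilon\Phi_q$ at $p$, hence also near $p$. By (S3), Itô's formula and (3.1),

$$m+\varepsilon\Phi_q(p)\le m+\varepsilon\,\mathbb E[\Phi_q(p_h)]+O(h^2)\le m+\varepsilon\Phi_q(p)-\varepsilon h+O(h^2).$$

This is false for small $h$. ∎

### 5.2 Part B

We use the Crandall–Ishii lemma [7, Theorem 3.2] in the following form. Let $z_1$ be u.s.c. and $z_2$ l.s.c. on a locally compact set $B\subset\mathbb R^{1+d}$, and let $\Psi$ be $C^2$. Suppose that $z_1(p)-z_2(p')-\Psi(p,p')$ attains its maximum over $B\times B$ at $(\hat p,\hat p')$. Then for every $\vartheta>0$ there are symmetric matrices $Q,Q'$ such that

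$$(\nabla_p\Psi,Q)\in\bar J^{2,+}_Bz_1(\hat p),\qquad(-\nabla_{p'}\Psi,Q')\in\bar J^{2,-}_Bz_2(\hat p'),\qquad\operatorname{diag}(Q,-Q')\le\nabla^2\Psi+\vartheta(\nabla^2\Psi)^2.$$

Derivatives are evaluated at $(\hat p,\hat p')$, and $\bar J^{2,\pm}_B$ are the closed second-order jets in $(t,x)$ relative to $B$. Keeping only the spatial block of the matrix turns such a jet into a parabolic jet.

**Step 1: the obstacle inequalities.** The inequalities (5.1) hold wherever the relevant jet is non-empty. Given $p$ with $t<T$, maximize $z-n|\cdot-p|^2$ over a compact neighbourhood of $p$. For large $n$ this gives points $p_n\to p$ with $z(p_n)\ge z(p)$ and $J^+z(p_n)\neq\emptyset$. Since $\mathcal Wz\vee\mathcal Mz$ is u.s.c., the inequality for $z$ passes to $p$. Minimizing $w+n|\cdot-p|^2$ and using that $\mathcal Ww$ is l.s.c. gives the inequality for $w$.

**Step 2: doubling the variables.** Suppose that $z>w$ somewhere, and take $p=(t_0,x_0)$, $q$ and $\varepsilon$ from Lemma 5.1. Put

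$$\varphi:=\varepsilon\Phi_q+(t-t_0)^2+|x-x_0|^4,$$

so that $p$ is the only maximum point of $z-\varphi-w$. Let $B\subset\{t<T\}$ be a compact cylinder that is a neighbourhood of $p$ in $D$. By uniform continuity, choose $\mu_n\ge n$ such that, on $B$,

$$|a(t,y)-a(s,y)|+|\sigma(t,y)-\sigma(s,y)|\le1/n\quad\text{whenever }\mu_n(t-s)^2\le1.$$

Let $p_n=(t_n,x_n)$ and $p_n'=(s_n,y_n)$ maximize over $B\times B$ the function

$$(z-\varphi)(t,x)-w(s,y)-\Psi_n,\qquad\Psi_n:=\tfrac n2|x-y|^2+\tfrac{\mu_n}2(t-s)^2.$$

Comparing with the value at $(p,p)$ and using semicontinuity, we find that

$$p_n,p_n'\to p,\qquad\Psi_n(p_n,p_n')\to0,\qquad z(p_n)\to z(p),\qquad w(p_n')\to w(p).$$

Since $\mathcal Wz$ is u.s.c. and $\mathcal Mw$ is l.s.c., (5.2) gives $z(p_n)>\mathcal Wz(p_n)$ and $w(p_n')<\mathcal Mw(p_n')$ for large $n$. Therefore $H\le0$ on $\bar J^+z(p_n)$ and $H\ge0$ on $\bar J^-w(p_n')$.

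Apply the Crandall–Ishii lemma to $z-\varphi$ and $w$ with $\vartheta=1/n$. The spatial blocks of the resulting matrices satisfy $\zeta^\top Q\zeta-\zeta'^\top Q'\zeta'\le3n|\zeta-\zeta'|^2$ for all $\zeta,\zeta'\in\mathbb R^d$. Subtracting the two inequalities for $H$ gives, with the Frobenius norm for $\sigma$,

$$-(\partial_t+\mathcal L)\varphi(p_n)\le n|x_n-y_n|\,|a(p_n)-a(p_n')|+\tfrac{3n}2|\sigma(p_n)-\sigma(p_n')|^2+f(p_n)-f(p_n').$$

For large $n$, the differences of $a$ and $\sigma$ are at most $C|x_n-y_n|+1/n$. Since $n|x_n-y_n|^2\to0$, the right-hand side tends to $0$. The left-hand side tends to $-\varepsilon(\partial_t+\mathcal L)\Phi_q(p)\ge\varepsilon$. This contradiction completes the proof. ∎

## Appendix A. Connection with the hypotheses in [14]

In our terminology, Assumption 2.3 of [14] is the following condition.

> **(P)** For every $R>0$ and $t\in[0,T]$ there are $h_1,h_2>0$ with this property. Every finite non-empty chain of moves at time $t$ that starts in $\{|x|\le R\}$ and ends within distance $h_1$ of its start has total signed cost at least $h_2$ in absolute value.

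**Proposition A.1.** *(a) Condition (P) implies Assumption 2.3.*

*(b) If (2.1) holds and $\ell,\chi$ are continuous and positive, then (P) fails.*

*Proof.* (a) A free set contains an infinite chain $(p_j)$ in which the segment from $p_i$ to $p_j$ has total signed cost $\phi(p_j)-\phi(p_i)$. Along a convergent subsequence, both $|p_j-p_i|$ and this cost become arbitrarily small. This contradicts (P).

(b) Fix $t$ and start at $x_0=0$ with accumulated signed cost $S_0=0$. Let Player 1 move when $S_j\le0$, and Player 2 otherwise. By (2.1), $|x_j|\le K$. Also, $|S_j|$ never exceeds the largest intervention cost on this ball. The bounded sequence $(x_j,S_j)$ has terms with distinct indices that are arbitrarily close. The segments between them violate (P) with $R=K$. ∎

Part (b) uses neither commutation nor any property of $a$ and $\sigma$. It thus disposes of the literal statement of [14, Theorem 2.8], under any reading of the other hypotheses. Part (a), whose proof does not use (b), shows that Theorem 2.5 retains a direct consequence of (P). The first example shows that our assumptions can be met.

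**Example A.2.** Write $x=(x^1,x^2,x^3)$. Player 1 replaces $x^1$ by $bx^1$ and Player 2 replaces $x^2$ by $ex^2$, with $b,e\in[0,1]$. Let $\ell,\chi\ge\delta$ be any continuous costs of polynomial growth, with $\ell$ independent of $x^2$ and $\chi$ independent of $x^1$. Then (1.3) and (2.1) hold.

Every infinite chain of moves converges, whereas on a free set $\phi$ would change by at least $\delta$ at every step. So Assumption 2.3 holds. The coefficients $a,\sigma,f$ may couple all components, and Assumption 2.2(iii) holds, for instance, when $\psi$ depends only on $x^3$.

**Example A.3.** Continuity in time cannot simply be omitted from Theorem 2.5(b). Take $d=1$, $\xi=\gamma=\sigma=f=0$, $\ell=\chi=1$, $\psi(x)=x$ and $a(t,x)=\mathbf 1_{[t=T/2]}$. Assumptions 2.1–2.3 hold, and the value is $v(t,x)=x$. At $t=T/2$ the left-hand side of (1.4) equals $-1$, so $v$ is not a supersolution.

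**Example A.4.** Assumption 2.3 cannot simply be omitted from Theorem 2.5(b) either. Take $d=2$, $a=0$, $\sigma=0$ and $\ell=\chi=1$, and let the only impulse of Player $i$ change the sign of $x^i$. Put

$$\psi:=\tfrac12\big((-1)\vee(x^1x^2\wedge1)\big),\qquad f:=x^1x^2-2\psi.$$

Assumptions 2.1 and 2.2 hold. For every $\kappa\in[-1,1]$, the function $v=\psi+\kappa(T-t)|f|$ satisfies

$$v-\mathcal Wv=2\psi+1,\qquad v-\mathcal Mv=2\psi-1,\qquad-\partial_tv-f=\kappa|f|-f.$$

Checking the regions $x^1x^2\ge1$, $|x^1x^2|<1$ and $x^1x^2\le-1$ shows that each of these functions solves (1.4).
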